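\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcounter{head}
\newcommand{\head}[1]{\vskip\baselineskip\noindent\refstepcounter{head}\textbf{\large\arabic{head}. #1:~}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\renewcommand{\P}{{\cal P}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}

\begin{document}

\begin{center}
\Large{\bf Products of Large Random Matrices:\\
a Sharp Lower Bound on the Distance to the Diffusion Limit}\\[3mm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\it We compare a product of $N$ independent real $d\times d$ matrices $1+\sqrt{\tau/N}\,X_n$ with the corresponding infinite product, when $\tau$ is fixed, $d\to\infty$ and $\tau^{3/2}d^{5/2}/N\to\delta$. For independent matrix elements with zero mean, unit variance and uniformly bounded eighth moments, the total variation distance between the two distributions is asymptotically at least $\erf\bigl(\delta/(8\sqrt{10})\bigr)$. The bound is attained by Gaussian elements, and by a class of smooth, compactly supported distributions with vanishing third moment.
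\end{abstract}

\head{Introduction}\label{sIntro}
A long product of random matrices close to the identity is commonly replaced by a diffusion on the matrix group. Jackson, Lautrup, Johansen and Nielsen \cite{JLJN} made this replacement for
\begin{align}\label{eProduct}
Y=\left(1+\sqrt{\frac\tau N}X_1\right)\cdots\left(1+\sqrt{\frac\tau N}X_N\right),
\end{align}
where all elements of the real $d\times d$ matrices $X_n$ are independent, with zero mean and unit variance. They found a diffusion equation for the limit $\P$ of the distribution $\P_N$ of $Y$ in every dimension, and solved it for $d=2$. For fixed $d$ and a fixed distribution of the elements, Berger's theorem \cite{Berger} states that $\P_N$ converges weakly to the distribution of $Y_\tau$, where $\dd Y_u=Y_u\,\dd W_u$ in the It\^o sense, $Y_0=1$, and $W$ is a matrix of independent Brownian motions. We take this as the definition of $\P$.

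The error of the replacement has been studied from several sides. In fixed dimension, Euler schemes for uniformly hypoelliptic diffusions have error $O(1/N)$ on bounded measurable functions \cite{BT}. For \eqref{eProduct} with Gaussian elements, ref.\,\cite{Lima} gives $L^p$ errors of order $N^{-1/2}$, with constants that diverge with $d$. Work on residual networks \cite{Hayou} shows that the limits of large $d$ and large $N$ commute for observables such as single components and normalized inner products. The Lyapunov exponents for Gaussian factors are treated in refs.\,\cite{Newman,FZ}. These results do not say how large $N$ must be before the whole matrix has approximately the distribution $\P$.

Our purpose is to answer this question, including the constant. We use the distance $\TV(\alpha,\alpha')=\sup_E|\alpha(E)-\alpha'(E)|$. Call a smooth probability density $\varrho$ \emph{regular} if its first three moments are $0,1,0$, if it is positive on a bounded open interval, zero elsewhere and monotone near each end point, and if $\int|\varrho'/\varrho|^p\varrho<\infty$ for every $p\ge1$. A rescaled bump $\exp[-1/(1-x^2)]$ is an example. We shall prove the following.

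{\it Fix $\tau>0$ and let $d\to\infty$ with $\tau^{3/2}d^{5/2}/N\to\delta\in[0,\infty]$. If the eighth moments of the elements are uniformly bounded, then
\begin{align}\label{eLower}
\liminf\ \TV(\P_N,\P)\ \ge\ \erf\left(\frac{\delta}{8\sqrt{10}}\right).
\end{align}
Here the elements may have different distributions, which may depend on $d$ and $N$. If the elements are all Gaussian, or all have one fixed regular density, then}
\begin{align}\label{eEqual}
\lim\ \TV(\P_N,\P)\ =\ \erf\left(\frac{\delta}{8\sqrt{10}}\right).
\end{align}
Thus no choice of elements with bounded eighth moments makes the distance tend to zero unless $N/d^{5/2}\to\infty$, and none does asymptotically better than the Gaussian.

The closest published analogue of \eqref{eEqual} known to us is the error function found by R\'acz and Richey \cite{RR} for the distance between Wishart and GOE matrices. Their proof expands the ratio of two explicit densities, which we do not have. We combine Lindeberg's exchange of factors and Le Cam's comparison of product measures with an entropy estimate, which shows that the shift of the Lyapunov exponents is the only effect that survives.

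In section \ref{sCorrection} we compute the first correction to the diffusion equation, and in section \ref{sLower} we use it to prove \eqref{eLower}. Sections \ref{sExchange} to \ref{sLimit} prove \eqref{eEqual}. Two estimates needed there are derived in the Appendix.

\head{The correction to the diffusion equation}\label{sCorrection}
We put
\begin{align}
h=\tau/N~,\qquad \eps=hd^2~,\qquad\text{so that}\qquad \eps\sqrt{\tau d}\to\delta~.
\end{align}
The dimension is always large, and positive constants $c,C$ do not depend on it. Averages are written $\av{\cdot}$, the $L^p$ norm $\|\cdot\|_p$, the operator norm $\|\cdot\|$, and the Euclidean norm of a vector, matrix or tensor $|\cdot|$. In sums, $a,b,b'$ run over the matrix units $E_{ij}$. The tensor of ordinary $k$th derivatives of $f$ is $D^kf$, the derivative along $a$ is $D_a$, and $\Delta_0=\sum_aD_a^2$. We also use the left-invariant derivatives $\partial_af(Y)=Df(Y)[Ya]$, with $\partial_{ij}=\partial_{E_{ij}}$, and the tensors $\nabla^kf=(\partial_{a_1}\cdots\partial_{a_k}f)$.

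The semigroup $P_uf(Y)=\av{f(YY_u)}$ has the generator
\begin{align}
Lf(Y)=\frac12\sum_aD^2f(Y)[Ya,Ya]=\frac12\sum_{ij}\partial_{ij}^2f-\frac12\sum_i\partial_{ii}f~.
\end{align}
Applying the first form twice gives
\begin{align}\label{eR0}
L^2f(1)=\frac14\Delta_0^2f(1)+R_0f(1)~,\qquad
R_0f=\sum_{a,b}D^3f[a,b,ab]+\frac d2\Delta_0f~.
\end{align}
Let $R$ be the left-invariant operator that agrees with $R_0$ at the identity. To second order in $h$, averaging over one Gaussian factor differs from $P_h$ by $-\frac12h^2R$.

Put $Q_{ik}=\sum_j\partial_{ij}\partial_{jk}$. At the identity,
\[
\partial_a\partial_b\partial_{b'}f=D^3f[a,b,b']+D^2f[ab,b']+D^2f[ab',b]+D^2f[a,bb']+Df[abb']~.
\]
Summing over $(a,b,b')=(E_{ik},E_{ij},E_{jk})$ we find
\begin{align}\label{eRQ}
R=\sum_{ik}\partial_{ik}Q_{ik}-\sum_iQ_{ii}-(d+2)L~.
\end{align}

Every invertible matrix can be written $Y=gO$, with $O$ orthogonal and $g$ in the group $B$ of lower triangular matrices with positive diagonal. Suppose that $f$ depends only on $g$. This property is preserved by $L$, $R$ and $P_u$, because they are invariant under orthogonal conjugation, and it implies $\partial_{ij}f=\partial_{ji}f$. The derivatives $\hat\partial_{ij}=\partial_{\max(i,j),\min(i,j)}$ are tangent to $B$. We pass to them as in the usual evaluation of Casimir operators. Both $Z=\partial$ and $Z=Q$ obey $[\partial_{ij}-\partial_{ji},Z_{ij}]=Z_{ii}-Z_{jj}$ for $i\ne j$, so that
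\[
\partial_{ij}Z_{ij}f=\hat\partial_{ij}Z_{ij}f+\mathbf 1_{i<j}\,(Z_{ii}-Z_{jj})f~.
\]
With $\ell_i=d+1-2i$ this gives
\begin{align*}
\sum_{ij}\partial_{ij}Q_{ij}f&=\sum_{ij}\hat\partial_{ij}Q_{ij}f+\sum_i\ell_iQ_{ii}f~,\\
Q_{ii}f&=\sum_j\hat\partial_{ij}\partial_{ij}f+\sum_{j>i}(\partial_{ii}-\partial_{jj})f~.
\end{align*}
Since $2Lf=\sum_i(Q_{ii}-\partial_{ii})f$, we obtain, with $\beta_i=\ell_i-d/2-2$,
\begin{align}
Lf&=\frac12\sum_{ij}\hat\partial_{ij}^2f+\frac12\sum_i(\ell_i-1)\partial_{ii}f~,\label{eLB}\\
Rf&=\sum_{ij}\hat\partial_{ij}\bigl(Q_{ij}+\beta_i\partial_{ij}\bigr)f+\sum_iV_i\,\partial_{ii}f~.\label{eRB}
\end{align}
The coefficients in the last sum are
\begin{align}\label{eV}
V_i=(d-i)\beta_i-\sum_{j<i}\beta_j+\frac d2+1=\frac{d^2}2-3id+3i^2+i~.
\end{align}
The numerical constant in our result comes from
\begin{align}\label{eVnorm}
\frac{|V|^2}{d^5}\to\frac14\int_0^1(1-6x+6x^2)^2\,\dd x=\frac1{20}~.
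\end{align}
Equation \eqref{eLB} contains the known fact \cite{Newman,NRW} that, along the diffusion, the $\log g_{ii}$ are independent Brownian motions with drifts $(\ell_i-1)/2$.

\head{The lower bound}\label{sLower}
By passing to subsequences we may assume that $\eps$ either tends to infinity or stays bounded.

In the first case the length $g_{11}$ of the first row separates the distributions. Under $\P_N$ we have $\av{g_{11}^2}=(1+hd)^N$. Under $\P$ the variable $\log g_{11}^2$ is Gaussian with mean $\tau(d-2)$ and variance $4\tau$. Since
\[
\tau d-N\log(1+hd)\ge c\min(d,\eps)\to\infty~,
\]
Markov's inequality gives $\TV(\P_N,\P)\to1$.

Now let $\eps$ be bounded. We use the statistic
\begin{align}\label{eS}
S(Y)=\sum_iw_i\log g_{ii}~,\qquad w=V/|V|~.
\end{align}
It satisfies $S(gY)=S(g)+S(Y)$ for $g\in B$, so all its left-invariant derivatives are constant on $B$. By \eqref{eLB} and \eqref{eRB}, $LS$ is a constant $\gamma$ and $RS=|V|$. Under $\P$ the statistic is Gaussian with mean $\tau\gamma$ and variance $\tau$.

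If a partial product is $gO$ and the next factor is $1+U$, then $S$ increases by
\begin{align}
S(1+OUO^\top)&=\sum_{k=1}^d(w_k-w_{k+1})\,\phi_{\Pi_k}(U)~,\label{eIncrement}\\
\phi_\Pi(U)&=\frac12\tr\log\bigl[1+\Pi(U+U^\top+UU^\top)\Pi\bigr]~.\nonumber
\end{align}
Here $\Pi_k$ is the orthogonal projection on the first $k$ rows of $O$, $w_{d+1}=0$, and $\sum_k|w_k-w_{k+1}|\le Cd^{-1/2}$. Let $S_j(U)$ be the homogeneous part of degree $j$ of \eqref{eIncrement}. Cauchy's estimate for $z\mapsto\phi_\Pi(zU)$ on $|z|\,\|U\|\le\frac14$, and the explicit form of the quadratic term, give uniformly in $O$
\begin{align}\label{eSj}
|S_j(U)|\le Cd^{-1/2}\,{\rm rank}(U)\,(4\|U\|)^j~,\qquad |S_2(U)|\le Cd^{-1/2}|U|^2~.
\end{align}

Bounded fourth moments imply $\av{\|X\|}\le C\sqrt d$ \cite{Latala}. The Hoffmann-J\o rgensen inequality \cite{LT} bounds the $L^8$ norm of $\|X\|$ by a constant times $\av{\|X\|}+\|\max_a|X_a|\|_8$. Hence $\av{\|X\|^8}\le Cd^4$. The probability that some factor has $\|U\|>\frac18$ is therefore at most $CN(hd)^4\to0$. Outside this event, the terms of degree five and higher in all $N$ increments have total $L^1$ norm at most
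\[
CNd^{1/2}(hd)^{5/2}=o(h|V|)~.
\]

We next compute the means of $S_1,\ldots,S_4$, given the earlier factors. For a standard Gaussian matrix $G$ they do not depend on $O$, and \eqref{eR0} yields
\[
\av{S_2(G)}=\gamma~,\qquad \av{S_4(G)}=\tfrac18\Delta_0^2S(1)=-\tfrac12|V|~.
\]
For general elements, independence gives $\av{S_1(X)}=0$, $\av{S_2(X)}=\gamma$ and
\[
\av{S_3(X)}=\sum_a\av{X_a^3}S_3(a)~,\qquad
\av{S_4(X)}=-\tfrac12|V|+\sum_a\bigl(\av{X_a^4}-3\bigr)S_4(a)~.
\]
The last sum is $O(d^{3/2})=o(|V|)$ by \eqref{eSj}. For the cubic term we need a better bound. As $E_{ij}$ has rank one, the Cauchy--Binet formula shows that $\exp[2\phi_\Pi(xE_{ij})]=1+2\Pi_{ij}x+\vartheta x^2$ with $|\vartheta|\le C$. The cubic coefficient of its logarithm is thus $O(|\Pi_{ij}|)$. Since $\sum_{ij}|\Pi_{ij}|\le d^{3/2}$, we get $\av{S_3(X)}=O(d)$. The total contribution of these means is $O(Nh^{3/2}d)=O(\sqrt\eps)$.

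What remains is a martingale. The quadratic form $S_2$ has operator norm $O(d^{-1/2})$ on a space of dimension $d^2$, so $S_2(X)$ has variance $O(d)$. Together with \eqref{eSj}, this bounds the total variance from degrees two to four by $CN[h^2d+d(hd)^3]=O(\eps)$. The linear terms $\sqrt h\sum_iw_i(OXO^\top)_{ii}$ have conditional variance exactly $h$ and fourth moment $O(h^2)$. By the martingale central limit theorem their sum is $\sqrt\tau\,Z_d$, with $Z_d$ asymptotically standard Gaussian. Under $\P_N$ we have found
\begin{align}
\frac{S(Y)-\tau\gamma}{\sqrt\tau}=Z_d-\bigl(1+o(1)\bigr)\frac{\eps\sqrt{\tau d}}{\sqrt{80}}+O(\sqrt\eps)~,
\end{align}
with errors understood in probability. For $\delta=\infty$ the right hand side tends to $-\infty$, and the distance tends to one. For $\delta<\infty$ we have $\eps\to0$. The probabilities under $\P_N$ and $\P$ that the left hand side lies below $-\delta/(2\sqrt{80})$ then differ in the limit by $\erf(\delta/\sqrt{640})$. This proves \eqref{eLower}.

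\head{Exchanging one factor}\label{sExchange}
From now on $\delta<\infty$, so that $\eps=O(d^{-1/2})$ and $d=O(h^{-2/5})$. Let $\mu$ and $\lambda$ be the distributions of $1+\sqrt hX$ for Gaussian and for regular elements, and let $\nu$ be that of $Y_h$. Products of distributions are convolutions, and $\alpha(F)=\int F\,\dd\alpha$. Thus $\P=\nu^N$ and $\P_N=\rho^N$, where $\rho$ is $\mu$ or $\lambda$. An error is called \emph{negligible} if it is smaller than every power of $h$.

We measure an exchange by the metric
\[
\Theta(\alpha_0,\alpha_1)=\sup_{0\le F\le1}\left|\alpha_0(F)^{1/4}-\alpha_1(F)^{1/4}\right|~,
\]
in which $F$ may be taken smooth and of compact support. It does not increase under Markov kernels, and $\TV/4\le\Theta\le\TV^{1/4}$. Write
\begin{align}\label{eZ}
\bar\alpha=\tfrac12(\alpha_0+\alpha_1)~,\qquad\alpha_1=(1+z)\bar\alpha~,\qquad\alpha_0=(1-z)\bar\alpha~.
\end{align}
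For $x>0$ and $E=\{z>x\}$ or $E=\{z<-x\}$ we have
\[
2x\bar\alpha(E)\le|\alpha_1(E)-\alpha_0(E)|\le4\Theta\,\bigl(2\bar\alpha(E)\bigr)^{3/4}~.
\]
Hence $\bar\alpha(|z|>x)\le C(\Theta/x)^4$, and
\begin{align}\label{eMoments}
\bar\alpha(z^2)\le C\Theta^2~,\qquad\bar\alpha(|z|^3)\le C\Theta^3~.
\end{align}
The squared Hellinger distance $H^2=\bar\alpha\bigl((\sqrt{1+z}-\sqrt{1-z})^2\bigr)$ lies between $\TV^2$ and $2\bar\alpha(z^2)$, and is subadditive over independent factors.

The neighbours of a factor smooth it. Call $1+\sqrt uX$, with $u\le h$, a \emph{tame factor of duration $u$} if its elements are independent with a common smooth, centred density $\varrho$ supported in $|x|\le1/(8d\sqrt u)$, whose sub-Gaussian constant and moments of $\varrho'/\varrho$ are bounded independently of $d$ and $u$. Regular factors are tame. A Gaussian factor of duration $h$ becomes tame, with negligible error in $\Theta$, if its density is cut off between $|x|=h^{-1/20}$ and $h^{-1/20}+1$ by a fixed smooth profile vanishing like $e^{-1/x}$. The Brownian factor $Y_u$ is also assigned duration $u$.

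Let $A$ be a product of independent tame and Brownian factors of total duration between $1/(8d)$ and $1/d$. Let $F$ be bounded and measurable, and put $f(M)=\av{F(AM)}$. We show in the Appendix that for fixed $k\ge0$ and $1<q\le2$
\begin{align}\label{eSmooth}
|D^kf(M)|\le Cd^{k/2}\,\|F(AM)\|_q\qquad\bigl(|M-1|\le\tfrac12\bigr)~.
\end{align}
By transposition the same holds with $MA$ in place of $AM$.

We claim that, if $\alpha$ is a convolution of at least $1/(8hd)$ factors chosen among $\lambda,\mu,\nu$, then
\begin{align}\label{eExchange}
\Theta(\alpha\rho,\alpha\nu)+\Theta(\rho\alpha,\nu\alpha)\le Ch^2d^3~.
\end{align}
By transposition it is enough to treat the first term. By contraction we may keep only the last $\lceil1/(8hd)\rceil$ factors of $\alpha$, and we may make the Gaussian ones tame. Call their product $A$, and take a smooth $F$ of compact support with $0\le F\le1$.

To compare $\mu$ with $\nu$, put $M_r=1+\sqrt rG$, $f_r(M)=\av{P_{h-r}F(AM)}$ and $y(r)=\av{f_r(M_r)}$ for $0\le r\le h$. Then $y(0)=\alpha\nu(F)$, $y(h)=\alpha\mu(F)$ and $y'=\Lambda_rf_r$, where
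\begin{align}\label{eLambda}
\Lambda_rf&=\av{(\tfrac12\Delta_0f-Lf)(M_r)}\nonumber\\
&=-r\av{R_0f(M_r)}-\frac{r^2}2\sum_{a,b,b'}\av{D^4f(M_r)[b,b',ba,b'a]}~.
\end{align}
The second line follows by Gaussian integration by parts. The coefficient tensors of orders two, three and four have norms $O(d^2)$, $d^{3/2}$ and $d^2$.

Let $\chi$ be a fixed smooth function of $|M-1|^2$ with values in $[0,1]$, equal to one for $|M-1|\le\frac14$ and to zero for $|M-1|\ge\frac12$. Then $|D^k\chi|\le Cd^{k/2}$, and \eqref{eSmooth} with $q=4/3$ gives $|D^k(\chi f_r)|\le Cd^{k/2}f_r^{3/4}$. By Jensen's inequality,
\[
|\Lambda_r(\chi f_r)|\le C(rd^3+r^2d^4)\,y^{3/4}~.
\]
In $\Lambda_r((1-\chi)f_r)$ we move all derivatives to the Gaussian density. The event $|M_r-1|>\frac14$ has probability at most $e^{-c/r}$, because $rd^2\to0$. H\"older's inequality therefore bounds this part by $r^{-C}e^{-c/r}y^{3/4}$. Integrating $(y^{1/4})'$ proves \eqref{eExchange} for $\rho=\mu$.

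To compare $\lambda$ with $\mu$ we use Stein kernels of higher order (see ref.\,\cite{Fathi}). Put $\Gamma_0(x)=x$ and
\[
\Gamma_{j+1}(x)=\frac1{\varrho(x)}\int_x^\infty\bigl(\Gamma_j-\av{\Gamma_j}\bigr)\varrho~,
\quad\text{so that}\quad
\av{\Gamma_j\varphi}=\av{\Gamma_j}\av\varphi+\av{\Gamma_{j+1}\varphi'}~.
\]
Each $\Gamma_j$ is bounded where $\varrho>0$, by monotonicity near the end points. The moment conditions give $\av{\Gamma_1}=1$ and $\av{\Gamma_2}=0$, and hence $\av{x\varphi}=\av{\varphi'}+\av{\Gamma_3\varphi'''}$. For $M^\theta=1+\sqrt h\,(\sqrt\theta X+\sqrt{1-\theta}\,G)$ it follows that
\begin{align}\label{eStein}
\frac{\dd}{\dd\theta}\av{f(M^\theta)}=\frac{h^2\theta}2\sum_a\av{\Gamma_3(X_a)\,D_a^4f(M^\theta)}~.
\end{align}
Take $f(M)=\av{F(AM)}$ and split it with $\chi$ as before. Since $\sum_a|D_a^4f|\le d\,|D^4f|$, the inner part contributes at most $Ch^2d^3\av{f(M^\theta)}^{3/4}$. The outer part is bounded as above, with $r=h(1-\theta)$, because $|\sqrt hX|\le\frac18$. Integration over $\theta$ and the triangle inequality complete the proof of \eqref{eExchange}.

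In a stretch of $n\ge1/(2hd)$ factors, every factor has enough neighbours on one side. Exchanging them one at a time gives
\begin{align}\label{eStretch}
\Theta(\rho^n,\nu^n)\le Cnh^2d^3=C\eps\,nhd~.
\end{align}
A long stretch can be cut into pieces of duration between $1/(2d)$ and $2/d$. Adding their squared Hellinger distances, we obtain
\begin{align}\label{eCrude}
H^2(\rho^n,\nu^n)\le C\eps^2\,nhd\qquad(nhd\ge1)~.
\end{align}
With $n=N$ this proves \eqref{eEqual} for $\delta=0$.

\head{A block of factors}\label{sBlock}
Let now $0<\delta<\infty$, so that $\eps$ is of the exact order $d^{-1/2}$. We consider a block of $n$ factors with $n_0$ Brownian factors on either side,
\begin{align}\label{eBlock}
\alpha_1=\nu^{n_0}\rho^n\nu^{n_0}~,\quad\alpha_0=\nu^{n+2n_0}~,\quad
n=\left\lceil\frac{(\log d)^3}{hd}\right\rceil,\quad n_0=\left\lceil\frac2{hd}\right\rceil.
\end{align}
Put $T=nhd$ and $\sigma=(n+2n_0)h$, so that $\sigma d=T+O(1)$. We shall show that, uniformly over functions $F$ of the singular values with $|F|\le1$,
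\begin{align}\label{eKey}
|\alpha_1(F)-\alpha_0(F)|\le\frac{1+o(1)}{\sqrt{80}}\,\eps\sqrt T\,\sqrt{\alpha_0(F^2)}+CT^2\eps^2~.
\end{align}

With $\omega=\rho-\nu$ we have the identity
\[
\rho^n-\nu^n=\sum_{0\le k<n}\nu^k\omega\,\nu^{n-1-k}
+\sum_{0\le j<k<n}\rho^j\omega\,\nu^{k-1-j}\omega\,\nu^{n-1-k}~.
\]
Multiply it on both sides by $\nu^{n_0}$. In a term of the double sum, \eqref{eExchange} applies to the first $\omega$ with its left neighbours and to the second with its right neighbours. The double sum therefore has total variation at most $Cn^2(h^2d^3)^2=CT^2\eps^2$.

Each term of the single sum, applied to $F$, has the form $\omega(f)$ with $f(M)=\av{P_uF(Y_rM)}$, where $r,u\ge2/d$ and $r+u+h=\sigma$. This function is invariant under orthogonal conjugation. By \eqref{eSmooth}, it obeys $|D^kf|\le Cd^{k/2}$ everywhere once it has been multiplied by $\chi$. This cutoff causes negligible errors and is understood in the next two paragraphs.

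First we replace $\lambda$ by $\mu$. In the sum in \eqref{eStein}, replacing $\Gamma_3$ by its mean produces terms $\sqrt{h\theta}\av{\Gamma_4D_a^5f}$, of total size $O(\sqrt h\,d^{7/2})$. We are left with the average of $\Psi=\sum_aD_a^4f$, which satisfies $|D^2\Psi|\le Cd^4$. Since
\[
\frac{\dd}{\dd s}\av{\Psi\bigl(1+s(M^\theta-1)\bigr)}
=sh\sum_b\av{\bigl(\theta\Gamma_1(X_b)+1-\theta\bigr)D_b^2\Psi}~,
\]
this average is $\Psi(1)+O(hd^5)$. By invariance, $\Psi(1)$ is the contraction of $D^4f(1)$ with the Haar average of $\sum_a(OaO^\top)^{\otimes4}$. The squared norm of this averaged tensor is
\[
\Bigl\langle\Bigl(\sum_{ik}O_{ik}^4\Bigr)^2\Bigr\rangle\le d^4\av{O_{11}^8}\le105~.
\]
Thus $\Psi(1)=O(d^2)$, and altogether $\lambda(f)-\mu(f)=O(\eps h^2d^3)$.

Next, $\mu(f)-\nu(f)=\int_0^h\Lambda_s(P_{h-s}f)\,\dd s$. The fourth order term in \eqref{eLambda} contributes $O(h^3d^4)$. In the other term, replacing $M_s$ by $1$ changes $\av{R_0P_{h-s}f}$ by at most $h\sup|\Delta_0R_0P_{h-s}f|=O(hd^5)$. Replacing $P_{h-s}$ by $P_h$ changes it by the same order. Indeed, for $v\ge2/d$ the $v$-derivative of $RP_vF$ is $RP_{1/d}(LP_{v-1/d}F)$, which is $O(d^3\cdot d^2)$ everywhere by \eqref{eSmooth} and left invariance. Hence
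\[
\omega(f)=-\tfrac12h^2\,P_rRP_{\sigma-r}F(1)+O(\eps h^2d^3)~.
\]
On the symmetric space ${\rm GL}(d)/{\rm O}(d)$, invariant differential operators commute with invariant convolutions \cite{Helgason}. The number $K=P_rRP_{\sigma-r}F(1)$ is therefore independent of $r$, and
\begin{align}\label{eLinear}
\alpha_1(F)-\alpha_0(F)=-\tfrac12nh^2K+O(T^2\eps^2)~.
\end{align}

We estimate $K$ by averaging over $r$ in $I=[1/d,\sigma-1/d]$. Let $g_r$ be the triangular part of $Y_r$, and $p_r$ its density with respect to right Haar measure on $B$. The vector fields $\hat\partial_{ij}$ preserve this measure. With $F_r=P_{\sigma-r}F$, whose left-invariant derivatives are bounded, integration by parts in \eqref{eRB} gives
\begin{align}\label{eK}
K=\sum_iV_i\av{\partial_{ii}F_r(g_r)}
-\sum_{ij}\av{(Q_{ij}+\beta_i\partial_{ij})F_r(g_r)\ \hat\partial_{ij}\log p_r(g_r)}~.
\end{align}
The second sum is of lower order because of the following bound on the Fisher information, derived in the Appendix:
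\begin{align}\label{eFisher}
\int_{1/d}^\sigma J(r)\,\dd r\le Cd^2\sqrt T~,\qquad
J(r)=\sum_{ij}\av{\bigl(\hat\partial_{ij}\log p_r(g_r)\bigr)^2}~.
\end{align}

To use it, put $v(r)=\av{F_r(Y_r)^2}$. By It\^o's formula $v'=\av{|\nabla F_r(Y_r)|^2}$, and $0\le v\le\alpha_0(F^2)$. The norms $|\nabla^kF_r|$ take the same values at $Y_r$ and $g_r$. Apply \eqref{eSmooth}, with $q=2$ and $A=Y_{1/d}$ on the right, to the function $F_{r+1/d}(Y\,\cdot)-F_r(Y)$, and average over $Y=Y_r$. Since $|\nabla^2f(1)|\le|D^2f(1)|+\sqrt d\,|Df(1)|$, the result is
\[
\av{|\nabla^kF_r(Y_r)|^2}\le Cd^k\,[v(r+1/d)-v(r)]\qquad(k=1,2)~.
\]
The integral of the square bracket over $I$ is at most $\alpha_0(F^2)/d$. Moreover,
\[
\sum_{ij}|(Q_{ij}+\beta_i\partial_{ij})F_r|^2\le Cd\,|\nabla^2F_r|^2+Cd^2|\nabla F_r|^2~.
\]
Integrating \eqref{eK} over $I$ and using the Cauchy--Schwarz inequality in both sums, we arrive at
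\[
|I|\,|K|\le\left(|V|\sqrt{|I|}+Cd^2T^{1/4}\right)\sqrt{\alpha_0(F^2)}~.
\]
Here $|I|\sim T/d$, and $|V|\sqrt{|I|}\sim d^2\sqrt{T/20}$ by \eqref{eVnorm}. As $T\to\infty$, the first term dominates. Inserting this in \eqref{eLinear} proves \eqref{eKey}.

\head{The limiting distance}\label{sLimit}
Divide the $N$ factors into $m$ blocks of length $n$, with gaps of duration at least $2(\log d)^2/d$ between the blocks and at both ends. Take $m$ as large as possible. Then $m\le\tau d/T$, and the gaps have total duration $O(1/\log d)$. By \eqref{eCrude}, replacing all factors in the gaps by Brownian ones changes $\P_N$ by $o(1)$. Each block can now borrow $n_0$ Brownian factors on either side, as in \eqref{eBlock}, and each gap retains a duration $u\ge(\log d)^2/d$.

The gaps randomize the rotations. The matrix $Y_u$ is distributed as $Y'_uO_u$, where $Y'$ is driven by the symmetric part of $W$ and the scalar drift, and $O$ is an independent Brownian motion on ${\rm SO}(d)$ driven by the antisymmetric part. This follows from the Stratonovich product rule and the invariance of the symmetric noise under conjugation. In this normalization, the distance of $O_u$ from Haar measure $\eta$ tends to zero at $u=C\log d/d$, for an absolute constant $C$ \cite{Meliot}. The norm of the difference from $\eta$ is submultiplicative in time, so it is $o(1/d)$ for $u\ge(\log d)^2/d$.

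At a total cost $o(1)$ we may therefore convolve every gap with $\eta$, both in $\P_N$ and in $\P$. By conjugation invariance this places a factor $\eta$ on both sides of each gap, and thus on both sides of each block. All blocks have positive determinant, apart from an event of negligible probability. A block then enters the product only through its singular values. From here on let $\alpha_0$ and $\alpha_1$ denote the distributions of these singular values. We have shown that
\begin{align}\label{eTensor}
\TV(\P_N,\P)\le\frac12\av{\Bigl|\prod_{i=1}^m(1+z_i)-\prod_{i=1}^m(1-z_i)\Bigr|}+o(1)~,
\end{align}
where the $z_i$ are independent copies, under $\bar\alpha$, of the centred variable $z$ in \eqref{eZ}.

By \eqref{eMoments} and \eqref{eStretch}, $\bar\alpha(|z|^3)\le CT^3\eps^3$. To find the variance, put $F=z\,\mathbf 1_{|z|\le\sqrt\eps}$ and $x=\sqrt{\bar\alpha(F^2)}$. Then $\alpha_1(F)-\alpha_0(F)=2x^2$ and $\alpha_0(F^2)\le(1+\sqrt\eps)x^2$. Applied to $F/\sqrt\eps$, the estimate \eqref{eKey} gives
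\[
2x^2\le\frac{1+o(1)}{\sqrt{80}}\,\eps\sqrt T\,x+CT^2\eps^{5/2}~.
\]
Since $T$ grows only like $(\log d)^3$, it follows that $x^2\le(1+o(1))\eps^2T/320$. Also $\bar\alpha(z^2)-x^2\le\eps^{-1/2}\bar\alpha(|z|^3)=o(\eps^2)$. Consequently
\begin{align}
\limsup\ m\,\bar\alpha(z^2)\le\frac{\delta^2}{320}~,\qquad m\,\bar\alpha(|z|^3)\to0~.
\end{align}

Consider any subsequence on which $m\bar\alpha(z^2)\to s^2$, with $s\ge0$. Then $\sum z_i^2\to s^2$ and $\sum|z_i|^3\to0$ in probability, and Lyapunov's central limit theorem applies to $\sum z_i$. The two products in \eqref{eTensor} converge jointly in distribution to $\exp(\pm sZ-s^2/2)$, with $Z$ standard Gaussian. They are bounded in $L^2$, so the right hand side of \eqref{eTensor} tends to
\[
e^{-s^2/2}\av{|\sinh sZ|}=\erf\left(\frac s{\sqrt2}\right)\le\erf\left(\frac\delta{8\sqrt{10}}\right).
\]
Together with \eqref{eLower} this proves \eqref{eEqual}.

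\head{Conclusions}\label{sConclusions}
For fixed $\tau$, large $d$ and independent elements with bounded eighth moments, the distribution of ref.\,\cite{JLJN} approximates the finite product in total variation only if $N\gg d^{5/2}$. For Gaussian and regular elements this condition is also sufficient, and the single statistic \eqref{eS} is an asymptotically optimal test throughout the transition. Its weights approach the second Legendre polynomial, which is orthogonal to the constant weights that give $\log|\det Y|$. Equality in \eqref{eLower} cannot hold for all distributions, since the distance is one for discrete elements. We have not determined the limit for smooth distributions with a non-zero third moment.

\newpage

\head{Appendix}
We first prove \eqref{eSmooth}, and then \eqref{eFisher}.

\emph{Operator norms.} Let $M=1+U$ be a tame factor of duration $u$, so that $\|U\|\le\frac18$. Let $v$ be a unit vector. From $\log|v+y|\le v^\top y+|y|^2/2$ and $M^{-1}=1-U+UM^{-1}U$ we get
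\[
\log|M^{\pm1}v|\le\pm v^\top Uv+C\bigl(|Uv|^2+|U^\top v|^2\bigr)~.
\]
The variable $v^\top Uv$ is centred and sub-Gaussian on the scale $\sqrt u$. Each of the vectors $Uv$ and $U^\top v$ has independent components of the same kind. Since $ud\to0$, H\"older's inequality gives $\av{|M^{\pm1}v|^d}\le e^{Cud^2}$. For a product $A$ of tame factors of total duration at most $1/d$, iteration gives $\av{|A^{\pm1}v|^d}\le e^{Cd}$. The unit sphere has a $\frac12$-net of at most $5^d$ points, so $\av{\|A^{\pm1}\|^d}\le C^d$. Every fixed moment of $\kappa(A)=\|A\|\,\|A^{-1}\|$ is therefore bounded.

\emph{One derivative.} We use Burkholder's inequality in the form $\|\sum\xi_j\|_p^2\le C_p\sum\|\xi_j\|_p^2$, valid for martingale differences and $p\ge2$. Put $\psi=-\varrho'/\varrho$. For any matrix $b$ and smooth $\Phi$, integration by parts gives $\av{\partial_b\Phi(M)}=\av{\Phi(M)\zeta(b)}$ with the centred weight
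\[
\zeta(b)=\frac1{\sqrt u}\sum_{ij}\psi(X_{ij})b_{ij}
+\sum_i\Bigl[\sum_{jk}X_{ik}b_{kj}\psi(X_{ij})-\tr b\Bigr]~.
\]
The square brackets are independent and centred. Each has $L^p$ norm at most $C|b|$, by Burkholder's inequality applied to the parts $k=j$, $k<j$ and $k>j$. Hence $\|\zeta(b)\|_p\le C(u^{-1/2}+\sqrt d)|b|\le Cu^{-1/2}|b|$.

As in Bismut's formula \cite{Bismut}, we now spread a derivative over all factors. Let $A=M_1\cdots M_l$ have durations $u_j$ with sum $t\in[c/d,1/d]$, and put $B_j=M_{j+1}\cdots M_l$. Multiplying $A$ on the right by $e^{sb}$ is the same as multiplying $M_j$ on the right by $\exp(sB_jbB_j^{-1})$. Therefore
\[
\av{\partial_b\Phi(A)}=\av{\Phi(A)\,\xi(b)}~,\qquad
\xi(b)=\sum_j\frac{u_j}t\,\zeta_j(B_jbB_j^{-1})~.
\]
Read from right to left, the sum is a martingale. The moments of $\kappa(B_j)$ are bounded, so $\|\xi(b)\|_p\le C\sqrt d\,|b|$.

Let $\Phi$ take values in any Euclidean space, and put $\bar\Phi(M)=\av{\Phi(AM)}$ for invertible $M$. Then $\partial_a\bar\Phi(M)=\av{\Phi(AM)\,\xi(MaM^{-1})}$. Take vectors $v_a$ with $\sum_a|v_a|^2=1$. By linearity of $\xi$ and Minkowski's inequality in $L^{p/2}$, the length of $\sum_av_a\xi(MaM^{-1})$ has $L^p$ norm at most $C\sqrt d\,\kappa(M)$. Duality now gives
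\begin{align}\label{eOne}
|\nabla\bar\Phi(M)|\le C\sqrt d\,\kappa(M)\,\|\Phi(AM)\|_q\qquad(1<q\le2)~,
\end{align}
with a constant independent of the dimension of the target space.

\emph{Several derivatives.} Suppose first that $F$ is smooth with compact support in ${\rm GL}(d)$ and that all factors are tame. Split $A=A_1\cdots A_k$ into pieces of duration at least $c/d$, and put $f_j(M)=\av{F(A_1\cdots A_jM)}$. Left invariance gives $\nabla^{j-1}f_j(M)=\av{\nabla^{j-1}f_{j-1}(A_jM)}$. Apply \eqref{eOne} to this average with an exponent strictly between $1$ and $q$, and remove the powers of $\kappa(A_j)$ by H\"older's inequality. Induction on $j$ yields
\[
|\nabla^jf_j(M)|\le Cd^{j/2}\kappa(M)^j\,\|F(A_1\cdots A_jM)\|_q~.
\]
For $|M-1|\le\frac12$ we have $\kappa(M)\le3$, so \eqref{eSmooth} holds with $\nabla^k$ in place of $D^k$.

To convert it, note that $\partial_{a_1}\cdots\partial_{a_k}f(M)$ is the sum of the terms $D^jf(M)[Ma_{I_1},\ldots,Ma_{I_j}]$ over all partitions of $\{1,\ldots,k\}$, where $a_I$ is the ordered product. A matrix unit is a product of $i$ units in $d^{i-1}$ ways. A term with $j$ parts thus has norm at most $Cd^{(k-j)/2}|D^jf(M)|$. Solving for the term $j=k$, and using $\|M^{-1}\|\le2$, proves \eqref{eSmooth} by induction on $k$.

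Brownian factors are weak limits of products of regular factors \cite{Berger}, and both sides of \eqref{eSmooth} pass to this limit. Finally, a bounded measurable $F$ is almost everywhere a bounded limit of smooth functions of compact support. As $A$ has a density, the corresponding functions $f$ converge pointwise. Their $k$th derivatives converge too, by the uniform bound of order $k+1$. This completes the proof of \eqref{eSmooth}.

\emph{The Fisher information.} The space $B={\rm GL}(d)/{\rm O}(d)$ is complete, simply connected and non-positively curved, of dimension $s=d(d+1)/2$. Its Laplacian is $\Delta=\sum_{ij}\hat\partial_{ij}^2+\sum_i\ell_i\partial_{ii}$, and its Riemannian volume is $\prod_ig_{ii}^{\ell_i}$ times right Haar measure. Let ${\cal E}(r)$ be the entropy of $g_r$ with respect to this volume. By \eqref{eLB} we have $\av{\sum_i\ell_i\log(g_r)_{ii}}=r|\ell|^2/2$. The entropy with respect to right Haar measure is therefore ${\cal E}(r)-r|\ell|^2/2$, and by de Bruijn's identity its derivative is $J/2$. Thus
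\begin{align}\label{eBruijn}
\frac12\int_{1/d}^\sigma J\,\dd r={\cal E}(\sigma)-{\cal E}(1/d)-\frac{|\ell|^2}2\Bigl(\sigma-\frac1d\Bigr)~.
\end{align}

The scalar drift in $L$ acts by isometries, so ${\cal E}$ may be computed from the generator $\Delta/2$. On a space of this kind the heat kernel is at most $(2\pi r)^{-s/2}$ \cite{DGM}. Hence ${\cal E}(r)\ge\frac s2\log(2\pi r)$.

For the upper bound write a point as $e^x\,{\rm O}(d)$, where $x$ is symmetric with eigenvalues $x_1\ge\cdots\ge x_d$. The standard formulas for the volume density and the radial Laplacian \cite{Helgason}, together with $\sum_{i<j}(x_i-x_j)\le|\ell|\,|x|$, give
\begin{gather*}
\prod_{i<j}\frac{\sinh(x_i-x_j)}{x_i-x_j}\le e^{|\ell||x|}~,\\
\frac12\Delta|x|^2=d+\sum_{i<j}(x_i-x_j)\coth(x_i-x_j)\le s+|\ell|\,|x|~.
\end{gather*}
The function $y(r)=\av{|x|^2}$ thus obeys $y'\le s+|\ell|\sqrt y$, and so $\sqrt{y(r)}\le\sqrt{sr}+|\ell|r/2$. A Gaussian maximizes the Euclidean entropy at given second moment, which implies
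\[
{\cal E}(\sigma)\le\frac s2\log\frac{2\pi e\,y(\sigma)}s+|\ell|\sqrt{y(\sigma)}
\le\frac s2\log(2\pi e\sigma)+\frac32|\ell|\sqrt{s\sigma}+\frac{|\ell|^2\sigma}2~.
\]
The terms linear in $\sigma$ cancel in \eqref{eBruijn}, leaving
\[
\frac12\int_{1/d}^\sigma J\,\dd r\le\frac s2\log(e\sigma d)+\frac32|\ell|\sqrt{s\sigma}+\frac{|\ell|^2}{2d}~.
\]
Since $s\le d^2$, $|\ell|^2\le d^3$ and $\sigma d=T+O(1)$, this proves \eqref{eFisher}.

\end{document}
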